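# Multiplicative Sample Complexity for Efficient Kernel Learning under Cryptographic Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the kernel of a large margin classifier is chosen from a family of pseudodimension $d$, a sample of size $\tilde O(d+1/\gamma^2)$ suffices for learning at margin $\gamma$. We show that, under standard cryptographic assumptions, this additive bound cannot in general be attained in polynomial time, even for families that are efficiently learnable. For families whose alignment with the labels can be maximized in polynomial time, the worst-case sample complexity of efficient learning is **multiplicative**, $\Theta(d/\gamma^2)$, provided one-way functions exist and $1/\gamma$ is polynomial in $d$. The same happens in a natural model, in which a rank-$r$ linear map is learned under random Fourier features and the inputs are pairs from two sets of $N$ items. For $r=N^{\alpha}$ and small margins $\gamma\ge N^{-1/2}$, a sample of size $O(rN\log N+1/\gamma^2)$ suffices, while efficient learning takes $\Theta(N/\gamma^2)$ examples if continuous LWE is hard. For exact rank-one Gaussian kernels on pairs, we prove an unconditional $\Omega(N/\gamma^2)$ bound against predictors of degree at most $\gamma N^{1/12}/2$.

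## 1 Introduction

A support vector machine with a fixed normalized kernel learns a problem of margin $\gamma$ from $O(1/\gamma^2)$ examples. If the kernel is also fitted to the data, more examples are needed. Early bounds multiplied $1/\gamma^2$ by a measure of the size of the kernel family. Srebro and Ben-David [1] asked whether this multiplication is necessary, and showed that it is not: for a family of pseudodimension $d_\phi$, a sample of size $\tilde O(d_\phi+1/\gamma^2)$ is enough.

Their bound applies to a learner that finds a kernel in the family under which the sample has a large margin. For a non-convex family this search may be intractable. In this paper we ask the same question about learners that run in polynomial time. Under cryptographic assumptions, we find that the answer is reversed.

### 1.1 Learning the Kernel in Polynomial Time

For linear or convex combinations of given base kernels, the search is a semidefinite program [2], so the additive bound is attained efficiently. For other families, the standard approach is to optimize over the convex hull, adding one kernel at a time [3, 4]. Each step maximizes the (unnormalized) *alignment* $\alpha'K_{\mathbf x}\alpha$ of the Gram matrix with a vector of weighted labels. This is efficient whenever the alignment can be maximized efficiently. However, the convex hull is larger than the family, and the resulting guarantee is multiplicative. We want to know whether a better algorithm could avoid this loss.

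Our concrete examples use *pair inputs*, as in collaborative filtering and link prediction:

$$\mathcal X_N=\{e_a-e_{N+b}\mid a,b\in[N]\}\subset\mathbb R^{2N}.$$

We write $(a,b)$ for $e_a-e_{N+b}$. A matrix $U\in\mathbb R^{r\times 2N}$ assigns each item a position in $\mathbb R^r$, and $Ux$ is the difference between two positions. The low-rank Gaussian family of [1] is

$$\mathcal K^{N,r}_{\rm Gaussian}=\left\{(x,x')\mapsto e^{-\|U(x-x')\|^2/2}\;\middle|\;U\in\mathbb R^{r\times 2N}\right\}.\tag{1}$$

Gaussian kernels are often replaced by random Fourier features [5]. Draw $\omega_1,\dots,\omega_N$ independently from $\mathcal N(0,I_r)$ and give them to the learner. The counterpart of (1) is

$$\mathcal K^{N,r}_{\rm Fourier}=\Big\{(x,x')\mapsto \frac1m\sum_{j=1}^m\cos\langle\omega_j,U(x-x')\rangle\;\Big|\;m\in[N],\ U\in Q^{r\times 2N}\Big\},\tag{2}$$

where $Q$ is the set of multiples of $N^{-3}$ in $[-N,N]$. The learned parameters are the number of features and the map $U$, stored with $O(\log N)$ bits per entry.

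### 1.2 Sample Size and Running Time—Previous Work

Statistical bounds for learned kernels were refined by Ying and Campbell [6] and by Cortes, Mohri and Rostamizadeh [7]. Efficient algorithms are known for Euclidean kernels [8], and for feature weighting under distributional assumptions [9, 10]. We know of no earlier result that separates the additive and multiplicative rates on computational grounds.

Gaps between efficient and unrestricted sample complexity go back to Decatur, Goldreich and Ron [11] and Servedio [12]. Later examples include halfspaces over sparse vectors [13] and multitask learning [14]. Larsen and Ritzert [15] proved an information-theoretic $\Omega(d/\gamma^2)$ bound for boosting. That bound concerns a whole convex hull, whose pseudodimension is not controlled by $d$.

Continuous LWE [16] has been used to show that periodic neurons and intersections of halfspaces are hard to learn [17, 18]. Such results exclude efficient learning from any polynomial sample. Here we study families that *are* efficiently learnable, and determine how many examples that takes.

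### 1.3 New, Multiplicative, Lower Bounds

All our lower bounds hold for noiseless data, and allow the learner to output a hypothesis that is not a kernel machine.

- **Families with efficient alignment.** These can be learned efficiently from $O(d_\phi/\gamma^2)$ examples. If one-way functions exist, this is optimal in the worst case up to a constant factor, whenever $1/\gamma$ is polynomial in $d_\phi$. For learners that see the family only through an alignment oracle, no assumption is needed (Theorem 1).
- **Fourier features on pairs.** Let $r=\lceil N^\alpha\rceil$ for a fixed $\alpha\in(0,1]$, and let $N^{-1/2}\le\gamma\le\gamma_0$ for a small constant $\gamma_0$. The family (2) can be learned from $O(rN\log N+1/\gamma^2)$ examples. If continuous LWE is hard, efficient learning takes $\Theta(N/\gamma^2)$ examples (Theorems 2 and 3). At $\gamma=N^{-1/2}$ the two sample sizes are $\tilde O(N^{1+\alpha})$ and $\Theta(N^2)$.
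- **Exact Gaussian kernels on pairs.** If local pseudorandom generators of polynomial stretch exist, then for a suitable rank and margin every efficient learner for (1) misses the additive bound by a polynomial factor (Theorem 4). For rank one, where $\tilde O(N+1/\gamma^2)$ examples suffice, predictors of degree at most $\gamma N^{1/12}/2$ need $\Omega(N/\gamma^2)$ examples, unconditionally (Theorem 5).

The upper bounds combine known tools. The lower bounds are the contribution.

### 1.4 Plan of the Proofs

A mixture of $m\approx1/\gamma^2$ kernels, each with $d$ parameters, has $dm$ parameters. A family described by only about $d$ parameters can contain kernels that *look like* unrestricted mixtures to every efficient observer. An efficient learner must then pay for all $dm$ parameters. Section 3 arranges this by inserting pseudorandom mixtures into a family, which does not change the maximum alignment.

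Section 4 shows that the family (2) already contains such kernels. Item $i$ enters through its $m$ phases $\langle\omega_j,Ue_i\rangle$ modulo $2\pi$. With a little noise, these are indistinguishable from independent phases. This use of a low-rank matrix follows the "lossy mode" of LWE [19]. We then prove a tight information-theoretic bound for independent phases.

Section 5 treats exact Gaussian kernels. The rank-one bound expands the Bayes predictor over subgraphs of the sample, and bounds the terms by Cauchy's estimate.

## 2 Preliminaries

**Notation:** We write $[N]=\{1,\dots,N\}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The Gram matrix of $K$ on a sample $\mathbf x$ is $K_{\mathbf x}$. The letters $c,C$ denote positive absolute constants. Algorithms are described over the reals, and polynomially many bits of precision suffice.

### 2.1 Kernel Families and Learners

All kernels satisfy $K(x,x)\le1$. For $K(x,x')=\langle\phi(x),\phi(x')\rangle$, let

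$$\mathcal F_K=\{x\mapsto\langle w,\phi(x)\rangle\mid\|w\|\le1\},\qquad\mathcal F_{\mathcal K}=\bigcup_{K\in\mathcal K}\mathcal F_K.$$

In particular, for a mixture $K(x,x')=\mathbf E_\xi\langle\phi_\xi(x),\phi_\xi(x')\rangle$,

$$\mathcal F_K=\{x\mapsto\mathbf E_\xi\langle w_\xi,\phi_\xi(x)\rangle\mid\mathbf E_\xi\|w_\xi\|^2\le1\}.\tag{3}$$

As in [1], $d_\phi(\mathcal K)$ is the pseudodimension of $\mathcal K$ as a class of functions of $(x,x')$. It is at most $\log_2|\mathcal K|$.

**Definition 1.** *A distribution on labeled examples is **$\gamma$-separable** by $\mathcal K$ if some $f\in\mathcal F_{\mathcal K}$ has $yf(x)\ge\gamma$ almost surely. An algorithm **learns $\mathcal K$ at margin $\gamma$ from $n$ examples** if, given $n$ independent examples from any such distribution, it outputs with probability at least $2/3$ a classifier with error at most $1/4$.*

Our families come in sequences indexed by a size parameter, $d$ or $N$. All other parameters are computable in time polynomial in the size. A learner is *efficient* if it runs, and its classifier can be evaluated, in polynomial time. To learn a sequence of families, it must succeed for all large sizes.

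### 2.2 Learning Bounds

Let $\mathcal R_n(\mathcal F)=\sup_{\mathbf x}\mathbf E_\epsilon\sup_{f\in\mathcal F}\frac1n\sum_i\epsilon_if(x_i)$, where the $\epsilon_i$ are independent uniform signs.

**Fact 1 ([20]).** *With probability at least $1-\delta$, every $f\in\operatorname{conv}\mathcal F$ with margin at least $\gamma$ on all $n$ examples has error at most $2\mathcal R_n(\mathcal F)/\gamma+\sqrt{\ln(1/\delta)/(2n)}$.*

**Fact 2 ([1], Section 1.4, Theorem 2 and Lemma 11).** *With unlimited time, $\mathcal K$ can be learned at margin $\gamma$ from $\tilde O(d_\phi+1/\gamma^2)$ examples, and from $O(\log|\mathcal K|+1/\gamma^2)$ examples if it is finite. The family (1) has $d_\phi=O(rN\log(rN))$.*

The family (2) has at most $N(2N^4+1)^{2rN}$ members. So it can be learned from $O(rN\log N+1/\gamma^2)$ examples.

**Fact 3.** *Label a finite set $S$ by independent uniform signs, and draw $n\le|S|/10$ uniform examples from it. Any learner reaches error at most $1/4$ with probability at most $e^{-|S|/20}$.*

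*Proof.* At least $0.9|S|$ labels are independent of the learner's output. Apply Hoeffding's inequality. □

If $|S|$ grows polynomially, the error can be computed efficiently from the full list of labels. Hence an efficient learner that succeeds with probability $2/3$ distinguishes its labels from random ones.

### 2.3 Hardness Assumptions

If one-way functions exist, then so do pseudorandom generators of any polynomial stretch [21]. A generator is *local* if each output bit depends on a constant number of seed bits. The existence of local generators that stretch $r$ bits to $r^{1+\Omega(1)}$ bits, with negligible distinguishing advantage, is a stronger but widely used assumption (see, e.g., [22]).

**Definition 2.** *The **continuous LWE** problem in dimension $r$ with noise $\sigma$ is to distinguish samples*

$$(\omega_j,\ \langle\omega_j,\theta\rangle+\nu_j\bmod2\pi)$$

*from samples $(\omega_j,z_j)$ with $z_j$ uniform in $\mathbb T$. Here $\omega_j\sim\mathcal N(0,I_r)$, $\nu_j\sim\mathcal N(0,\sigma^2)$, and $\theta$ is uniform on the sphere of radius $\sqrt{8\pi r}$, all independent.*

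We say that continuous LWE is *hard* if, for every inverse-polynomial $\sigma$, no polynomial-time algorithm has inverse-polynomial advantage. After rescaling, this is the problem of Bruna, Regev, Song and Tang with frequency parameter $2\sqrt r$. They show that it is hard unless the worst-case lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time [16, Corollary 3.2].

## 3 Families with an Alignment Oracle

An *alignment oracle* for $\mathcal K$ takes a sample $\mathbf x$ and a vector $\alpha\in\mathbb R^n$. It returns a kernel $K\in\mathcal K$ maximizing $\alpha'K_{\mathbf x}\alpha$, which the learner can then evaluate anywhere.

**Theorem 1.**

*(a) A family of pseudodimension at most $d$, where $d\ge1$, can be learned at margin $\gamma$ from $O(d/\gamma^2)$ examples, using $\mathrm{poly}(d,1/\gamma)$ time, kernel evaluations and calls to an alignment oracle.*

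*(b) Assume that one-way functions exist, and fix $k\ge1$. For large $d$ there are families $\mathcal K_d$ of kernels with unit diagonal such that $d_\phi(\mathcal K_d)\le\log_2|\mathcal K_d|\le2d$, and both evaluation and exact alignment take polynomial time. For any $\gamma\in[d^{-k},1/2]$, no efficient learner learns $\mathcal K_d$ at margin $\gamma$ from $d/(160\gamma^2)$ examples.*

*(c) For the same $d$ and $\gamma$, and with no assumption, no learner that accesses the family only through an alignment oracle learns all families with $\log_2|\mathcal K|\le2d$ from $d/(160\gamma^2)$ examples, whatever its running time.*

To prove the lower bounds, we need a simple family whose mixtures can produce arbitrary labels. Let $M$ be the least power of two with $M\ge d^{2k}$. Let $V$ be a list of $M^4$ vectors in $\{\pm1\}^M$ such that a uniform $v\in V$ has 4-wise independent uniform coordinates. For example, evaluate each polynomial of degree at most three over the field with $M$ elements, and keep one bit of each value.

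**Lemma 4.** *Let $m\le M$ be a power of four and let $y\in\{\pm1\}^m$. One can find in polynomial time a function $s:V\to[-1,1]$ with $\mathbf E_v[s(v)v_b]=y_b/(2\sqrt m)$ for all $b\le m$.*

*Proof.* The attainable vectors $(\mathbf E_v[s(v)v_b])_{b\le m}$ form a compact convex set. Its support function at $\alpha\ne0$ is $\mathbf E|Z|$, where $Z=\sum_b\alpha_bv_b$. By Hölder's inequality and 4-wise independence,

$$\mathbf E|Z|\ge\frac{(\mathbf EZ^2)^{3/2}}{(\mathbf EZ^4)^{1/2}}\ge\frac{\|\alpha\|}{\sqrt3}\ge\Big\langle\alpha,\frac y{2\sqrt m}\Big\rangle.$$

So the set contains $y/(2\sqrt m)$, and linear programming finds $s$. □

**Proof of Theorem 1:** (a) For a probability vector $p$ on the sample, put $\alpha_i=p_iy_i$. The maximum of $\sum_i\alpha_if(x_i)$ over $\mathcal F_K$ is $\sqrt{\alpha'K_{\mathbf x}\alpha}$, attained by a multiple of $\sum_i\alpha_iK(x_i,\cdot)$. On separable data, one oracle call therefore gives $f\in\mathcal F_{\mathcal K}$ with $\sum_ip_iy_if(x_i)\ge\gamma$. Since $|f|\le1$, multiplicative weights [23] finds, in $O(\gamma^{-2}\log n)$ rounds, a member of $\operatorname{conv}\mathcal F_{\mathcal K}$ with margin $\gamma/2$ on the whole sample.

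We bound the Rademacher complexity by the method of [6]. The centered process $X_K=\sum_{i\ne j}\epsilon_i\epsilon_jK(x_i,x_j)$ has increments of subexponential norm at most $Cn$ times the root mean square distance between the Gram matrices. In that distance, $\mathcal K$ has covering numbers at most $(C/t)^{Cd}$ at scale $t$ [24]. Chaining gives $\mathbf E\sup_KX_K\le Cnd$, and so

$$\mathcal R_n(\mathcal F_{\mathcal K})\le\frac{\sqrt{n+Cnd}}n.$$

Fact 1 completes the proof of (a).

(b) The domain is $[d]\times[M]$. For $\sigma\in\{\pm1\}^d$ and $v\in V$, let $h_{\sigma,v}(a,b)=\sigma_av_b$. Let $\mathcal B$ consist of the kernels $h_{\sigma,v}(x)h_{\sigma,v}(x')$. To maximize alignment over $\mathcal B$, try each $v$ and take $\sigma_a$ to be the sign of $\sum_{i:a_i=a}\alpha_iv_{b_i}$.

Let $m\le M$ be a power of four and let $Y\in\{\pm1\}^{d\times m}$. Apply Lemma 4 to each row of $Y$ to obtain $s_1,\dots,s_d$. Draw $v$ uniformly, and then draw independent signs $\sigma_a$ with means $s_a(v)$. Define

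$$K_Y(x,x')=\mathbf E[h_{\sigma,v}(x)h_{\sigma,v}(x')].$$

This kernel has unit diagonal and lies in $\operatorname{conv}\mathcal B$. It can be evaluated in polynomial time by summing over $v$. By (3), $\mathcal F_{K_Y}$ contains $\mathbf Eh_{\sigma,v}$, which equals $Y/(2\sqrt m)$ on $[d]\times[m]$.

Take a pseudorandom generator from $d$ bits to $dM$ bits. Let $\mathcal K_d$ consist of $\mathcal B$ and, for each seed and each power of four $m\le M$, the kernel $K_Y$ with $Y$ formed from the first $dm$ output bits. Then $|\mathcal K_d|\le2^d(M^4+M)\le2^{2d}$ for large $d$. Alignment is linear in the kernel, so a maximizer over $\mathcal B$ is also a maximizer over $\mathcal K_d$.

Given $\gamma$, let $m$ be the largest power of four with $m\le1/(4\gamma^2)$. Then $d/(160\gamma^2)\le dm/10$. The uniform distribution on $[d]\times[m]$, labeled by the generator's output, is $\gamma$-separable by $\mathcal K_d$. By Fact 3, an efficient learner would break the generator.

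(c) Use the family $\mathcal B\cup\{K_Y\}$ with $Y$ uniformly random, and let the oracle always answer from $\mathcal B$. Its answers to any given query do not depend on $Y$, so Fact 3 applies directly. □

## 4 Learning a Linear Map under Fourier Features

The family in Theorem 1 was built around a pseudorandom generator. In this section we show that the family (2), which has no such ingredient, also has a multiplicative rate.

### 4.1 An Efficient Learner

Call a kernel *stationary* if it has the form $\mathbf E_\xi\cos\langle\xi,x-x'\rangle$ for a random vector $\xi$. All kernels in (1) and (2) are stationary. On pair inputs they can be handled by max-norm matrix completion, analyzed as in Srebro and Shraibman [25].

**Theorem 2.** *The family of all stationary kernels on $\mathcal X_N$ can be learned at margin $\gamma$ from $O(N/\gamma^2)$ examples in time $\mathrm{poly}(N,1/\gamma)$.*

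*Proof.* Let $\mathcal M$ be the class of functions $(a,b)\mapsto\langle p_a,q_b\rangle$, with all $p_a,q_b$ in the unit ball of a Hilbert space. Apply (3) with $\phi_\xi(x)=e^{i\langle\xi,x\rangle}\in\mathbb C\cong\mathbb R^2$. Every predictor of a stationary kernel has the form

$$f(a,b)=\operatorname{Re}\mathbf E_\xi\big[\overline{w_\xi}\,e^{i\xi_a}\cdot e^{-i\xi_{N+b}}\big],\qquad\mathbf E|w_\xi|^2\le1,$$

and so belongs to $\mathcal M$. Semidefinite programming then finds a member of $\mathcal M$ with margin $\gamma/2$ on the sample.

By Grothendieck's inequality, $\mathcal M$ is contained in $1.8$ times the convex hull of the rank-one sign matrices. There are at most $2^{2N}$ of these, so $\mathcal R_n(\mathcal M)\le3\sqrt{N/n}$. Apply Fact 1. □

### 4.2 A Matching Lower Bound

The learner of Theorem 2 ignores the rank of $U$. The next theorem shows that exploiting the rank to save more than a constant factor would break continuous LWE.

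**Theorem 3.** *There are constants $c,\gamma_0,N_0>0$ with the following property. Let $N\ge N_0$, $r\le N$ and $N^{-1/2}\le\gamma\le\gamma_0$. Suppose that, for a set of frequencies $(\omega_j)$ of probability at least $9/10$, an algorithm learns $\mathcal K^{N,r}_{\rm Fourier}$ on $\mathcal X_N$ at margin $\gamma$ from $n\le cN/\gamma^2$ examples, with running and evaluation time $T$. Then continuous LWE in dimension $r$, with noise $1/N$ and $N$ samples, can be solved with advantage $1/(8N)$ in time $\mathrm{poly}(N,T)$.*

*Consequently, if continuous LWE is hard and $r=\lceil N^\alpha\rceil$ for a fixed $\alpha\in(0,1]$, no efficient learner learns this family from $cN/\gamma^2$ examples.*

We first study independent phases. For $m\le N$ and $z\in\mathbb T^m$, define

$$\kappa(z)=\frac1m\sum_{j=1}^m\cos z_j,\qquad\tau(z)=\begin{cases}\operatorname{sign}\kappa(z)&\text{if }|\kappa(z)|\ge2\gamma,\\0&\text{otherwise.}\end{cases}$$

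Given $z_1,\dots,z_{2N}\in\mathbb T^m$, let

$$Y_{ab}=\tau(z_a-z_{N+b}),\qquad\operatorname{cor}(h)=\frac1{N^2}\sum_{a,b}h(a,b)Y_{ab}.\tag{4}$$

The first lemma says that knowing far fewer than $m$ bits about one item is of little use in predicting its labels.

**Lemma 5.** *Let $A\subseteq\mathbb T^m$ have uniform measure $\mu(A)>0$. If $z$ is uniform in $A$ and $z'$ is uniform in $\mathbb T^m$, then*

$$\mathbf E_{z'}\big(\mathbf E_z\tau(z-z')\big)^2\le\frac2m\ln\frac1{\mu(A)}.$$

*Proof.* For $k\in\mathbb Z^m$, let $\chi(k)=\mathbf E_ze^{i\langle k,z\rangle}$. By Parseval's identity, the left side equals $\sum_k|\hat\tau(k)|^2|\chi(k)|^2$. Adding $\pi$ to every coordinate negates $\tau$, so $\hat\tau(0)=0$.

Let $k_1,\dots,k_m$ be linearly independent integer vectors. The map $z\mapsto(\langle k_i,z\rangle)_i$ is a surjective homomorphism of $\mathbb T^m$, so it preserves the uniform measure. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Together with Pinsker's inequality and data processing, this gives

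$$\sum_{i=1}^m|\chi(k_i)|^2\le2\sum_{i=1}^m\mathrm{KL}\big(\langle k_i,z\rangle\,\|\,\text{uniform}\big)\le2\ln\frac1{\mu(A)}.\tag{5}$$

The function $\tau$ is invariant under signed permutations of the coordinates, so $\hat\tau$ is constant on the orbits of this group. The orbit of any $k\ne0$ spans $\mathbb R^m$. Indeed, subtracting from $k$ its image under one suitable sign change gives a nonzero multiple of a basis vector, and permutations give the others.

Choose $k_1,\dots,k_m$ linearly independent within one orbit, and average (5) over their images under the group. This shows that the mean of $|\chi|^2$ on the orbit is at most $\frac2m\ln(1/\mu(A))$. The claim follows because $\sum_k|\hat\tau(k)|^2\le1$. □

**Lemma 6.** *Let $z_1,\dots,z_{2N}$ be independent and uniform. Let $h:\mathcal X_N\to\{\pm1\}$ be computed from $t$ independent uniform pairs, their entries of $Y$, and independent randomness. Then*

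$$\mathbf E\operatorname{cor}(h)^2\le\frac{4t}{Nm}+\frac1N.$$

*Proof.* Let $\mathcal G$ consist of everything used to compute $h$, together with $z_{N+1},\dots,z_{2N}$. Let $B_a$ be the set of columns observed in row $a$. Given $\mathcal G$, the vectors $z_1,\dots,z_N$ are independent, and $z_a$ is uniform on

$$A_a=\{z\mid\tau(z-z_{N+b})=Y_{ab}\text{ for all }b\in B_a\}.$$

So the conditional variance of $\operatorname{cor}(h)$ is at most $1/N$. By Cauchy–Schwarz,

$$\mathbf E\operatorname{cor}(h)^2\le\frac1N+\frac1{N^2}\sum_{a,b}\mathbf E\big(\mathbf E[Y_{ab}\mid\mathcal G]\big)^2.\tag{6}$$

Fix the observed pairs. If $b\notin B_a$, then $z_{N+b}$ is uniform and independent of $A_a$. Lemma 5 bounds the $(a,b)$ term by $\frac2m\mathbf E\ln(1/\mu(A_a))$. Given the column vectors, $A_a$ is the cell containing a uniform point in a partition with at most $3^{|B_a|}$ cells. Hence $\mathbf E\ln(1/\mu(A_a))\le|B_a|\ln3$. If $b\in B_a$, the term is at most one.

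Now average over the observed pairs, using $\mathbf E|B_a|\le t/N$ and $\Pr(b\in B_a)\le t/N^2\le t/(Nm)$. Each term of the sum in (6) is at most $(2\ln3+1)t/(Nm)$. □

**Proof of Theorem 3:** Set $m=\lfloor10^{-4}/\gamma^2\rfloor$, so that $m\le N$. Consider the following test, whose input is the frequencies and $2N$ vectors $z_i\in\mathbb T^m$.

1. Compute $Y$ from (4). If $Y=0$, accept.
2. Let $P_Y$ be uniform on the pairs with $Y_{ab}\ne0$, labeled by $Y$. Run the learner on $n$ examples from $P_Y$.
3. Compute the error of its output $h$ under $P_Y$, and accept if it is at most $1/4$.

If the learner or its classifier exceeds time $T$, the prediction $+1$ is used. The test takes time $\mathrm{poly}(N,T)$.

*Structured phases.* Suppose $z_{ij}=\langle\omega_j,\theta_i\rangle+\nu_{ij}\bmod2\pi$, with independent secrets and noise as in Definition 2. Let column $i$ of $U$ be $\theta_i$ rounded to $Q^r$. With probability $1-o(1)$, all $|\nu_{ij}|\le N^{-3/4}$ and all $\|\omega_j\|\le N$. Rounding then changes each phase by at most $N^{-3/2}$.

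By (3), the function $f(x)=\frac1m\sum_{j\le m}\cos\langle\omega_j,Ux\rangle$ is a predictor of the family. For large $N$ and all pairs,

$$|f(a,b)-\kappa(z_a-z_{N+b})|\le2\big(N^{-3/4}+N^{-3/2}\big)\le\gamma.$$

So $P_Y$, when defined, is $\gamma$-separable. The test accepts with probability at least $\frac9{10}\cdot\frac23-o(1)=0.6-o(1)$.

*Independent phases.* Now $m\kappa(z_a-z_{N+b})$ is a sum of $m$ independent bounded variables with mean zero and variance $1/2$. By the Berry–Esseen theorem, for small enough $\gamma_0$,

$$\Pr(Y_{ab}=0)\le\sqrt{2/\pi}\cdot2\gamma\sqrt{2m}+C/\sqrt m\le1/40.$$

So, except with probability $1/20$, at least half of the entries of $Y$ are nonzero.

View the sample as produced by drawing uniform pairs and rejecting the zero entries. When at least half of the entries are nonzero, $t=40n$ draws suffice except with probability $1/20$. Let $h'$ equal $h$ if $t$ draws suffice, and $+1$ otherwise. Lemma 6 applies to $h'$.

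If neither exceptional event occurs and the test accepts, then $\operatorname{cor}(h')\ge\frac12\cdot\frac12$. By Markov's inequality, this has probability at most

$$16\Big(\frac{160n}{Nm}+\frac1N\Big)\le\frac15$$

for small $c$ and large $N$. The test therefore accepts with probability at most $0.3$.

*A single secret.* The two acceptance probabilities differ by at least $1/4$. Given a continuous LWE instance, choose $i\in[2N]$ uniformly and use the first $m$ phases of the instance as $z_i$. Generate structured $z_1,\dots,z_{i-1}$ from the same frequencies with fresh secrets, and uniform $z_{i+1},\dots,z_{2N}$. Run the test. By telescoping, the advantage is at least $1/(8N)$.

For the last claim of the theorem, note that $N$ is polynomial in $r=\lceil N^\alpha\rceil$. □

## 5 Low-Rank Gaussian Kernels

The hard instances of Theorem 3 have margin of order $1/\sqrt m$. This is also the error with which $m$ Fourier features approximate a Gaussian kernel, so the theorem does not transfer to the exact family (1). In this section we prove two lower bounds for that family. The first applies to all efficient learners. The second reaches the full multiplicative rate in a restricted model.

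### 5.1 Failure of the Additive Bound

We encode a local generator as a learning problem, in the manner of Daniely and Vardi [26].

**Theorem 4.** *Assume that local pseudorandom generators of polynomial stretch exist. There is a constant $k$ such that, for $N=r^{4k}$ and some $\gamma=\Theta(N^{-1/4})$, the family $\mathcal K^{N,(k+1)r}_{\rm Gaussian}$ on $\mathcal X_N$ can be learned at margin $\gamma$ from $\tilde O(rN)$ examples, but no efficient learner learns it from $r^2N/10$ examples.*

*Proof.* The upper bound is Fact 2. For the lower bound, compose the generator with itself to stretch $r$ bits to $r^3$ bits, with constant locality $k$. For large $r$, at least $r^2$ outputs use the same predicate $P:\{\pm1\}^k\to\{\pm1\}$. Keep $r^2$ of them, and let output $b$ read the seed positions $i_1(b),\dots,i_k(b)$.

Draw independent seeds $\theta_1,\dots,\theta_N\in\{\pm1\}^r$. Label $(a,b)\in[N]\times[r^2]$ by output $b$ on seed $\theta_a$. These labels are pseudorandom by a hybrid argument. By Fact 3, it remains only to check the margin.

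Choose $U$ so that the pair $(a,b)$ maps to

$$z=(z^0,\dots,z^k)=\big(\theta_a/\sqrt r,\ e_{i_1(b)},\dots,e_{i_k(b)}\big)\in\mathbb R^{(k+1)r}.$$

Then $\|z\|^2=k+1$. The $j$th argument of $P$ is $\sqrt r\langle z^0,z^j\rangle=\langle H_j,z^{\otimes2}\rangle$, for a tensor $H_j$ of norm $r$. Expanding $P$ as a multilinear polynomial expresses the label as $\sum_{s\le2k}\langle T_s,z^{\otimes s}\rangle$, with $\sum_s\|T_s\|\le2^kr^k$.

The Gaussian kernel has the feature map $e^{-\|z\|^2/2}\big(z^{\otimes s}/\sqrt{s!}\big)_{s\ge0}$. So the labels are separated with margin at least

$$\frac{e^{-(k+1)/2}}{2^k\sqrt{(2k)!}}\;r^{-k}=\Theta(N^{-1/4}).\qquad\square$$

### 5.2 A Multiplicative Bound for Low-Degree Predictors

Suppose each pair $x$ enters the training set independently with probability $p=n/N^2$, so that the expected sample size is $n$. Record the data as $Z_x=B_xy_x$, where $B_x\in\{0,1\}$ indicates whether $x$ was observed. A *degree-$D$ predictor* for a test pair $x_*$ is a sum of arbitrary real functions, each depending on at most $D$ entries of $Z$.

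This class contains all polynomials of degree $D$ in the data, and in particular the output of $D$ steps of power iteration. Bounds against it are a standard form of evidence for computational hardness [27, 28], though they do not cover all efficient algorithms. Related bounds are known for graphon estimation [29] and for detection in group synchronization with Gaussian noise [30].

**Theorem 5.** *Let $\gamma\le1/8$, $1\le D\le\gamma N^{1/12}/2$ and $n\le N/(64\gamma^2)$. There is a random labeling $y$ of $\mathcal X_N$, always separable with margin $\gamma$ by $\mathcal K^{N,1}_{\rm Gaussian}$, such that for every test pair $x_*$ and every degree-$D$ predictor $h$,*

$$\mathbf E\,(h(Z)-y_{x_*})^2\ge1-5N^{-2/3}.$$

Predicting zero gives squared error one, so these predictors learn almost nothing. In contrast, Fact 2 shows that $\tilde O(N)$ examples suffice for learning in this range of $\gamma$.

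**The labeling.** Let $m$ be the largest power of two with $m\le1/(2\gamma^2)$. The Rudin–Shapiro signs $u(0),\dots,u(m/2-1)$ satisfy $|\sum_tu(t)\zeta^t|\le\sqrt m$ whenever $|\zeta|=1$ [31]. Extend them to $\mathbb Z_m$ by $u(t+m/2)=-u(t)$. The normalized Fourier coefficients satisfy

$$\hat u(0)=0,\qquad\sum_k|\hat u(k)|^2=1,\qquad|\hat u(k)|\le2/\sqrt m\le\rho:=4\gamma.\tag{7}$$

Draw $\theta$ uniformly from $\{0,\dots,m-1\}^{2N}$, and set $y_x=u(\langle\theta,x\rangle\bmod m)$.

The integer $\langle\theta,x\rangle$ takes at most $2m-1$ values. Take $U=\lambda\theta'$ and let $\lambda\to\infty$. The Gram matrix of these values tends to the identity, so for large $\lambda$ the labels have an interpolant of squared norm at most $2m$. The margin is therefore at least $\gamma$.

Write $y_*=y_{x_*}$. For sets $T,\beta$ of pairs, define

$$F(T)=\mathbf E[y_*\mid(y_x)_{x\in T}],\qquad\Delta_\beta=\sum_{T\subseteq\beta}(-1)^{|\beta\setminus T|}F(T).$$

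The next lemma uses an orthogonal expansion in hidden variables, following the approach of Sohn and Wein [28].

**Lemma 7.** *Let $q=p/(1-p)$. Every degree-$D$ predictor satisfies*

$$(\mathbf E\,hy_*)^2\le\mathbf Eh^2\cdot\sum_{|\beta|\le D}q^{|\beta|}\,\mathbf E\Delta_\beta^2.$$

*Proof.* Put

$$W=\sum_{|\beta|\le D}\Delta_\beta\prod_{x\in\beta}\frac{B_x-p}{1-p}.$$

The $B_x$ are independent of each other and of $\theta$. So the summands are orthogonal, and $\mathbf EW^2$ is the sum in the statement.

The functions $1,B_x,B_xy_x$ span all functions of $Z_x$. Hence $h$ is a linear combination of terms $g=\psi((y_x)_{x\in T})\prod_{x\in T}B_x$ with $|T|\le D$. For such a term,

$$\mathbf E\,Wg=p^{|T|}\,\mathbf E\Big[\psi\sum_{\beta\subseteq T}\Delta_\beta\Big]=p^{|T|}\,\mathbf E[\psi F(T)]=\mathbf E\,y_*g.$$

Thus $\mathbf E\,hy_*=\mathbf E\,hW$, and Cauchy–Schwarz gives the claim. □

View pairs as edges of the complete bipartite graph on the $2N$ items. Suppose that $\beta$ is nonempty, $x_*\notin\beta$, and $\beta\cup\{x_*\}$ is 2-connected. Call the ends of $x_*$, and all vertices of degree at least three, *branch vertices*. They cut $\beta$ into paths whose internal vertices have degree two. Let $J$ be the number of these paths.

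**Lemma 8.** *Let $\beta$ be nonempty with $x_*\notin\beta$. If $\beta\cup\{x_*\}$ is not 2-connected, then $\Delta_\beta=0$. Otherwise,*

$$|\Delta_\beta|\le2\,(16J/\rho^2)^J\rho^{|\beta|}.$$

*Proof.* If two subgraphs share at most one vertex, their edge values $\langle\theta,x\rangle\bmod m$ are independent. To see this, condition on the shared vertex and use translation invariance. It follows that the labels on the blocks of any graph are mutually independent. So $F(T)$ depends only on the block of $T\cup\{x_*\}$ that contains $x_*$. If some edge of $\beta$ lies outside the corresponding block of $\beta\cup\{x_*\}$, then it affects no $F(T)$, and the alternating sum vanishes.

Now assume 2-connectivity. If $T$ contains only part of a path, those edges lie on no cycle of $T\cup\{x_*\}$ and can be dropped. So $F(T)$ depends only on the set $I$ of paths contained in $T$, and we write it as $F(I)$. The signs of the proper subsets of a path sum to $-1$, which gives

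$$\Delta_\beta=\sum_I(-1)^{J-|I|}F(I).\tag{8}$$

Given the values of $\theta$ at the branch vertices, the labels on different paths are independent. For a path $P$ with $s$ edges, the probability of the observed labels is the average, over its internal vertices, of

$$\prod_{x\in P}\frac{1+y_x\,u(\langle\theta,x\rangle)}2.$$

Expand the product. Each nonempty proper subset of the edges contributes zero, because some internal vertex meets exactly one edge of the subset and $u$ has mean zero. So the probability is $2^{-s}(1+\varepsilon_P)$. Up to sign, $\varepsilon_P$ is a value of the convolution of $s$ copies of $u$ or its reflection. By (7), for $s\ge2$,

$$|\varepsilon_P|\le\sum_k|\hat u(k)|^s\le\eta_P:=\rho^{s-2}.$$

The bound $|\varepsilon_P|\le\eta_P$ also holds for $s=1$, where $|\varepsilon_P|=1$.

Let $R_P=1/(4J\eta_P)$. Call $P$ *long* if $R_P\ge2$, and *short* otherwise. Fix the observed labels and a set $I_0$ of short paths. Let $\mathbf E_0$ denote expectation over the branch values, conditioned on the labels of $I_0$. For complex variables $\zeta_P$ indexed by the long paths, define

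$$\Phi(\zeta)=\frac{\mathbf E_0\big[y_*\prod_P(1+\zeta_P\varepsilon_P)\big]}{\mathbf E_0\big[\prod_P(1+\zeta_P\varepsilon_P)\big]}.$$

By Bayes' rule, the value of $\Phi$ at the indicator vector of a set $I_1$ of long paths is $F(I_0\cup I_1)$.

On the polydisc $|\zeta_P|\le R_P$, the product differs from one by at most $e^{1/4}-1<0.3$. So $\Phi$ is analytic there and $|\Phi|\le2$. The alternating sum over $I_1$ is the integral, over the unit cube, of the mixed derivative of $\Phi$ taken once in each variable. By Cauchy's estimate, its absolute value is at most

$$2\prod_{P\text{ long}}\frac1{R_P-1}\le2\prod_{P\text{ long}}8J\eta_P.$$

Summing over $I_0$ in (8) costs a factor of two for each short path, and $2\le16J\eta_P$ for such a path. Hence $|\Delta_\beta|\le2\prod_P16J\eta_P$, with the product over all $J$ paths. This is the claimed bound. □

**Proof of Theorem 5:** Let $\Sigma$ be the part of the sum in Lemma 7 over nonempty $\beta$ with $x_*\notin\beta$. We count the sets that contribute to it.

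Suppose there are $J\le D$ paths and $v$ branch vertices other than the ends of $x_*$. Counting ends of paths gives $2J\ge3v+2$. There are at most $(2N)^v$ choices of branch vertices, and at most $(v+2)^2\le4J^2$ choices of ends for each path. A path with $s$ edges has at most $N^{s-1}$ choices of internal vertices. By Lemma 8,

$$\Sigma\le4\sum_{J=1}^D\ \sum_{0\le v\le2(J-1)/3}(2N)^v\Big[\frac{2^{10}J^4}{\rho^4}\sum_{s\ge1}N^{s-1}(q\rho^2)^s\Big]^J.$$

The assumptions give $p\le N^{-5/6}/256$, so $q\le2p$. The bound on $n$ then gives $Nq\rho^2\le1/2$, and the sum over $s$ is at most $1/N$. Also,

$$\frac{2^{10}J^4}{\rho^4}\le\frac{4D^4}{\gamma^4}\le\frac{N^{1/3}}4.$$

The bracket is therefore at most $N^{-2/3}/4$, and

$$\Sigma\le8\sum_{J\ge1}(2N)^{2(J-1)/3}\Big(\frac{N^{-2/3}}4\Big)^J\le4N^{-2/3}.$$

For the remaining sets, $\Delta_\emptyset=0$ and $\Delta_{\{x_*\}}=y_*$. For nonempty $\beta$ not containing $x_*$, we have $\Delta_{\beta\cup\{x_*\}}=-\Delta_\beta$. So the full sum in Lemma 7 is at most $q+(1+q)\Sigma\le5N^{-2/3}$. For $h\ne0$, the theorem now follows from

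$$\mathbf E(h-y_*)^2\ge1-\frac{(\mathbf E\,hy_*)^2}{\mathbf Eh^2},$$

and for $h=0$ it is immediate. □

## 6 Conclusion and Discussion

The additive bound of [1] describes how much data is needed to identify a good kernel. Under cryptographic assumptions, a polynomial-time learner can need the full multiplicative amount, even when the family is efficiently learnable at every margin. For the families of Theorems 1 and 3, convex relaxation is optimal among efficient methods up to a constant factor. In particular, restricting the learned map in (2) to rank $N^\alpha$ can save a nearly quadratic amount of data for an unrestricted learner, but saves only a constant factor for an efficient one.

Some assumption is unavoidable in Theorems 1(b) and 3. Their kernels have short descriptions, so if $\mathrm P=\mathrm{NP}$, a separating kernel can be found efficiently and the additive bound is attained.

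Our results for exact Gaussian kernels are less complete. Theorem 4 covers all efficient learners but does not reach $N/\gamma^2$. Theorem 5 reaches that rate, but only for low-degree predictors and for $1/\gamma^2$ below $N^{1/6}$. It remains open whether a standard assumption implies the full multiplicative lower bound for rank-one Gaussian kernels on pairs.
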